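\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{deff}{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{A Short Convergence Proof for a Primal-Dual Proximal Algorithm
in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latafat, Stella and Patrinos proposed a primal-dual algorithm with which
agents on a graph minimize the sum of their nonsmooth convex costs. It depends
on a parameter $\theta$ and converges under a stepsize bound involving
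$\theta^2-3\theta+3$, with equality permitted when $\theta=2$. We give an
elementary proof of this theorem. Once the argument of the dual proximal step
is split into two suitable vectors, the descent inequality is the sum of the
firm nonexpansiveness inequalities of the two proximal steps, and the stepsize
bound can be read off from it. One limit argument then covers every $\theta$,
agent-dependent stepsizes and the case of equality. The same inequality gives
linear convergence for piecewise linear-quadratic costs.
\end{abstract}

\section{Introduction}

This paper concerns $N$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\minimize_{z\in\R^n}\ \sum_{i=1}^N f_i(z)+g_i(C_iz),
\end{equation}
where the convex functions $f_i,g_i$ and the matrix $C_i$ are known to agent
$i$ alone. A typical instance is regularized regression with the data stored at
several sites.

Latafat, Stella and Patrinos \cite{LSP} solve \eqref{eq:problem} using only
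proximal mappings, matrix-vector products and messages between neighbors. Their
method has a parameter $\theta$. For $\theta=2$ it is the method of Chambolle
and Pock \cite{CP}, and for other values a correction follows the dual proximal
step. Their main theorem asserts convergence under a strict bound on the
stepsizes, and also at equality if $\theta=2$. A second theorem gives a linear
rate for piecewise linear-quadratic costs. Our aim is to prove both directly.

The proofs in \cite{LSP} appeal to the theory of Asymmetric
Forward-Backward-Adjoint splitting \cite{AFBA}, and the passage from scalar to
diagonal stepsizes is left to the reader. The simplest proof of the full
statement that we know of combines two later papers. For the strict bound, He,
Ma, Xu and Yuan \cite{HMXY} view the iteration as a prediction-correction
scheme for a variational inequality. From its two block matrices they compute
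two more, which they show to be positive definite by a congruence. For the case
of equality, first settled by Condat \cite{Condat}, Bredies, Chenchene, Lorenz
and Naldi \cite{BCLN} use a convergence theorem for proximal point iterations
with a singular preconditioner. That case can also be reduced to
Douglas-Rachford splitting in a larger space \cite{OV}.

The computation closest to ours is that of Csetnek, Malitsky and Tam
\cite[Theorem~4]{CMT}. They treat $\theta=1$ by adding a primal and a dual
estimate, the latter in the variable written $v-Kx$ below, and we follow this
plan. The two quadratic forms that we reach are those of \cite{HMXY} in other
coordinates. The idea of bounding the iteration map by a seminorm comes from
\cite[proof of Theorem~2.9]{BCLN}. What we add is a splitting of the dual step,
\eqref{eq:split} below, that absorbs the correction for every $\theta$. The
resulting proof is simpler in three respects:
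\begin{enumerate}[(i)]
\item The descent inequality comes from one inequality per proximal step and
the expansion of two squares. No variational inequality is introduced, and no
block matrix is multiplied or inverted to find it.
\item Both quadratic forms appear with their squares already completed, so
their signs can be read off.
\item The case of equality needs no convergence theorem of its own. The limit
argument is common to all cases and uses continuity in place of maximal
monotonicity.
\end{enumerate}

Section~\ref{sec:formulation} states the assumptions and the optimality
conditions. Section~\ref{sec:algorithm} recalls the algorithm, proves the two
theorems and closes with a special case.

\section{Problem Formulation}\label{sec:formulation}

We work under the assumptions of \cite{LSP}.

\begin{ass}\label{ass:convex}
For each $i$, $C_i\in\R^{r_i\times n}$, and the extended-real-valued functions
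$f_i$ on $\R^n$ and $g_i$ on $\R^{r_i}$ are proper, closed and convex. The
solution set $S^\star$ of \eqref{eq:problem} is nonempty.
\end{ass}

\begin{ass}\label{ass:graph}
The agents are the nodes of a connected undirected graph.
\end{ass}

Let $\mathcal N_i$ be the set of neighbors of $i$ and $\mathcal L$ the
Laplacian of the graph. Give each agent a copy $x_i$ of the variable and write
$x=(x_1,\dots,x_N)$. Orient the edges, and let $Ax$ have the block $x_i-x_j$
for each edge $(i,j)$. Then $A^\top A=\mathcal L\otimes I_n$. By
connectedness, $\ker A$ consists of the vectors $(z,\dots,z)$, so the range of
$A^\top$ consists of the vectors whose blocks sum to zero. Put
$C=\blkdiag(C_1,\dots,C_N)$ and
\begin{gather*}
H=\begin{bmatrix}C\\A\end{bmatrix},\qquad
L=H^\top H=\mathcal L\otimes I_n+C^\top C,\\
f(x)=\sum_i f_i(x_i),\qquad h(s,t)=\sum_i g_i(s_i)+\delta_{\{0\}}(t),
\end{gather*}
where $\delta_{\{0\}}$ is $0$ at the origin and $+\infty$ elsewhere. The
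minimizers of $f+h\circ H$ are the vectors $(z,\dots,z)$ with $z\in S^\star$.
The conjugate of $h$ at $v=(y,w)$ is $h^*(v)=\sum_i g_i^*(y_i)$, and the
optimality conditions are
\begin{equation}\label{eq:kkt}
0\in F(x,v):=\big(\partial f(x)+H^\top v\big)\times
\big(\partial h^*(v)-Hx\big).
\end{equation}

\begin{ass}\label{ass:cq}
Some $x\in\ker A$ satisfies $x_i\in\ri\dom f_i$ and $C_ix_i\in\ri\dom g_i$ for
all $i$.
\end{ass}

This says that $Hx\in\ri\dom h$ for some $x\in\ri\dom f$. Under that condition,
Fenchel duality \cite[Corollary~31.3.1]{Rock} states that $x$ minimizes
$f+h\circ H$ if and only if \eqref{eq:kkt} holds for some $v$. In particular,
\eqref{eq:kkt} has a solution.

\section{The Distributed Primal-Dual Algorithm}\label{sec:algorithm}

Fix $\theta\ge0$, stepsizes $\sigma_i,\tau_i>0$ for the agents, and weights
$\kappa_{ij}=\kappa_{ji}>0$ for the edges. The method of \cite{LSP} is the
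following.

\begin{alg}\label{alg}
Choose $x_i^0\in\R^n$, $y_i^0\in\R^{r_i}$ and $\rho_i^0\in\R^n$ with
$\sum_i\rho_i^0=0$. For $k=0,1,\dots$, agent $i$ computes
\begin{align*}
x_i^{k+1}&=\prox_{\sigma_if_i}
 \big(x_i^k-\sigma_i\rho_i^k-\sigma_iC_i^\top y_i^k\big),\\
\bar y_i^k&=\prox_{\tau_ig_i^*}
 \big(y_i^k+\tau_iC_i(\theta x_i^{k+1}+(1-\theta)x_i^k)\big),\\
y_i^{k+1}&=\bar y_i^k+(2-\theta)\tau_iC_i(x_i^{k+1}-x_i^k),\\
m_i^k&=2x_i^{k+1}-x_i^k,\\
\rho_i^{k+1}&=\rho_i^k+\textstyle\sum_{j\in\mathcal N_i}
 \kappa_{ij}(m_i^k-m_j^k).
\end{align*}
\end{alg}

The condition $\sum_i\rho_i^0=0$ means that $\rho^0=A^\top w^0$ for some
$w^0$. It is implicit in \cite{LSP}, where $\rho^k$ is defined as
$A^\top w^k$. Section~\ref{sec:special} shows that it cannot be omitted.

We absorb the stepsizes into the inner products. Let $\Sigma$ be the diagonal
matrix that multiplies $x_i$ by $\sigma_i$. Let $\Lambda$ multiply $y_i$ by
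$\tau_i$ and the edge block $w_{ij}$ by $\kappa_{ij}$. From now on
\[
\langle x,x'\rangle=x^\top\Sigma^{-1}x',\qquad
\langle v,v'\rangle=v^\top\Lambda^{-1}v',
\]
$\|\cdot\|$ denotes the induced norms, and $\|(x,v)\|^2=\|x\|^2+\|v\|^2$.
Subdifferentials and conjugates keep their Euclidean meaning. The operator
$K=\Lambda H$ has adjoint $K^*=\Sigma H^\top$. Let $\bar\sigma$ be the largest
$\sigma_i$, $\bar\tau$ the largest of all $\tau_i$ and $\kappa_{ij}$, and
$\|L\|_2$ the spectral norm of $L$. Then
\begin{equation}\label{eq:normK}
\|Kx\|^2=x^\top H^\top\Lambda Hx\le\bar\sigma\bar\tau\|L\|_2\|x\|^2 .
\end{equation}
The proximal mappings of $f$ and $h^*$ in these inner products are
$P=(I+\Sigma\,\partial f)^{-1}$ and $Q=(I+\Lambda\,\partial h^*)^{-1}$. Since
subdifferentials are monotone, both are \emph{firmly nonexpansive}, that is,
\begin{equation}\label{eq:firm}
\|Ps-Ps'\|^2\le\langle Ps-Ps',s-s'\rangle,
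\end{equation}
and likewise for $Q$. Define the Lipschitz map $T:(x,v)\mapsto(x^+,v^+)$ by
\begin{equation}\label{eq:T}
\begin{aligned}
x^+&=P(x-K^*v),\qquad d=x^+-x,\\
\bar v&=Q(v+Kx+\theta Kd),\\
v^+&=\bar v+(2-\theta)Kd.
\end{aligned}
\end{equation}
Here $P$ acts as $\prox_{\sigma_if_i}$ on $x_i$, and $Q$ acts as
$\prox_{\tau_ig_i^*}$ on $y_i$ and as the identity on $w$. Thus
$w_{ij}^+=w_{ij}+\kappa_{ij}(m_i-m_j)$ with $m=2x^+-x$. It follows that
Algorithm~\ref{alg} is the iteration $u^{k+1}=Tu^k$, with $u^k=(x^k,y^k,w^k)$
and $\rho^k=A^\top w^k$. A point is fixed by $T$ exactly when $x=P(x-K^*v)$ and
$v=Q(v+Kx)$, that is, when it solves \eqref{eq:kkt}.

\begin{thm}[{\cite[Theorem~1]{LSP}}]\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:cq} hold and put
$c=\theta^2-3\theta+3$. Suppose that
\begin{equation}\label{eq:step}
c\,\bar\sigma\bar\tau\|L\|_2<1,
\end{equation}
or that $\theta=2$ and $\bar\sigma\bar\tau\|L\|_2\le1$. Then there is
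$z^\star\in S^\star$ such that the iterates of Algorithm~\ref{alg} satisfy
$x_i^k\to z^\star$ for every $i$. Moreover, $(u^k)$ converges to a solution of
\eqref{eq:kkt}.
\end{thm}

\begin{proof}
Consider the quadratic forms
\begin{align*}
V(x,v)&=\|v-Kx\|^2+\|x\|^2-(\theta-1)\|Kx\|^2,\\
W(x,v)&=\|v-(3-\theta)Kx\|^2+\|x\|^2-c\|Kx\|^2 .
\end{align*}

\emph{Step 1: descent.} We show that for every $u$ and every fixed point
$u^\star$ of $T$,
\begin{equation}\label{eq:descent}
V(Tu-u^\star)+W(Tu-u)\le V(u-u^\star).
\end{equation}
Evaluate \eqref{eq:T} at $u$ and at $u^\star$. In this step, let
$x,v,x^+,d,\bar v,v^+$ denote the differences between the two evaluations. The
arguments of $Q$ differ by $a+b$, where
\begin{equation}\label{eq:split}
a=v+Kd,\qquad b=Kx+(\theta-1)Kd .
\end{equation}
By the last line of \eqref{eq:T},
\[
\bar v-b=v^+-Kx^+,\qquad \bar v-a=v^+-v-(3-\theta)Kd .
\]
These are the vectors in the first terms of $V(Tu-u^\star)$ and $W(Tu-u)$. Now
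\eqref{eq:firm} gives $\|x^+\|^2\le\langle x^+,x-K^*v\rangle$ and
$\|\bar v\|^2\le\langle\bar v,a+b\rangle$, or equivalently
\begin{align*}
\|x^+\|^2+\|d\|^2&\le\|x\|^2-2\langle Kx^+,v\rangle,\\
\|\bar v-b\|^2+\|\bar v-a\|^2&\le\|a\|^2+\|b\|^2 .
\end{align*}
Add the two inequalities and substitute
\begin{align*}
\|a\|^2&=\|v-Kx\|^2-\|Kx\|^2+2\langle Kx^+,v\rangle+\|Kd\|^2,\\
\|b\|^2&=\|Kx\|^2+(\theta-1)\big(\|Kx^+\|^2-\|Kx\|^2\big)\\
&\qquad+(\theta-1)(\theta-2)\|Kd\|^2,
\end{align*}
both of which follow from $x^+=x+d$. The inner products cancel, and $\|Kd\|^2$
has the coefficient $1+(\theta-1)(\theta-2)=c$. The result is
\eqref{eq:descent}.

\emph{Step 2: positivity.} We show that for some $\varepsilon>0$ and all
$u,u'$,
\begin{equation}\label{eq:lower}
\varepsilon\|Tu-Tu'\|^2\le\min\{V(u-u'),\,W(u-u')\}.
\end{equation}
Note that $c>0$ and $\theta-1=c-(\theta-2)^2\le c$. If \eqref{eq:step} holds,
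then $c\|K\|^2<1$ by \eqref{eq:normK}. So $V$ and $W$ are positive definite,
and \eqref{eq:lower} holds because $T$ is Lipschitz. Otherwise $\theta=2$ and
$\|K\|\le1$, so
\[
V(x,v)=W(x,v)=\|x\|^2-2\langle Kx,v\rangle+\|v\|^2
\]
is at least $\|x-K^*v\|^2$ and at least $\|v-Kx\|^2$. Then \eqref{eq:lower}
holds because $x^+=P(x-K^*v)$ and $v^+=Q(v-Kx+2Kx^+)$ are Lipschitz functions
of the pair $(x-K^*v,\,v-Kx)$.

\emph{Step 3: convergence.} For every fixed point $u^\star$, Steps 1 and 2 give
\begin{gather}
V(u^{k+1}-u^\star)+\varepsilon\|u^{k+2}-u^{k+1}\|^2\le V(u^k-u^\star),
\label{eq:fejer}\\
\varepsilon\|u^{k+1}-u^\star\|^2\le V(u^k-u^\star).\label{eq:bound}
\end{gather}
A fixed point exists because \eqref{eq:kkt} has a solution. Hence $(u^k)$ is
bounded and $\sum_k\|u^{k+1}-u^k\|^2<\infty$. Let $u^\infty$ be a cluster
point. It is a fixed point, since $T$ is continuous and $Tu^k-u^k\to0$. By
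\eqref{eq:fejer}, $V(u^k-u^\infty)$ is nonincreasing. It tends to zero along a
subsequence, and so tends to zero. By \eqref{eq:bound}, $u^k\to u^\infty$. As
$u^\infty$ solves \eqref{eq:kkt}, its primal part is $(z^\star,\dots,z^\star)$
with $z^\star\in S^\star$.
\end{proof}

We turn to the rate of convergence, for which two definitions are needed.

\begin{deff}[Piecewise linear-quadratic]
A function is piecewise linear-quadratic (PLQ) if its domain is a finite union
of polyhedra, on each of which it agrees with a polynomial of degree at most
two.
\end{deff}

\begin{deff}[Metric subregularity]
A set-valued mapping $R$ is metrically subregular at a point $(\bar u,\bar q)$
of its graph if, for some $\eta>0$,
\[
\dist(u,R^{-1}\bar q)\le\eta\|q-\bar q\|
\]
for all points $(u,q)$ of the graph near $(\bar u,\bar q)$.
\end{deff}

Call a mapping \emph{piecewise polyhedral} if its graph is a finite union of
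polyhedra. We use two classical facts. First, the subdifferential of a proper
closed convex PLQ function is piecewise polyhedral
\cite[Proposition~12.30]{RW}. The second is Hoffman's bound \cite{Hoffman}: if
$\Omega$ is a polyhedron, $B$ is linear and
$\Omega'=\{p\in\Omega:Bp=\bar q\}$ is nonempty, then for some $\eta$ we have
$\dist(p,\Omega')\le\eta\|Bp-\bar q\|$ for all $p\in\Omega$.

As in \cite{LSP}, the rate comes from polyhedrality. We apply it to $I-T$,
which lets us include the case of equality at $\theta=2$. The rate theorem
invoked in \cite{LSP}, namely \cite[Theorem~3.3]{AFBA}, assumes a positive
definite metric.

\begin{thm}[{\cite[Theorem~2]{LSP}}]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let all $f_i$ and $g_i$ be PLQ. Then
the mapping $F$ in \eqref{eq:kkt} is metrically subregular at every point of
its graph. Moreover, $(u^k)$, and hence $(x^k)$, converges $R$-linearly:
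$\|u^k-u^\infty\|=O(\lambda^k)$ for some $\lambda\in(0,1)$.
\end{thm}

\begin{proof}
The functions $f$ and $h$ are PLQ, so $\partial f$ and
$\partial h^*=(\partial h)^{-1}$ are piecewise polyhedral. By \eqref{eq:kkt}
and \eqref{eq:T}, the graphs of $F$ and $I-T$ are obtained from those of
$\partial f$ and $\partial h^*$ by linear preimages, intersections and linear
images. Hence $F$ and $I-T$ are piecewise polyhedral too.

Such a mapping is metrically subregular at every point $(\bar u,\bar q)$ of its
graph, a fact due to Robinson \cite{Robinson}. Indeed, polyhedra are closed, so
a small neighborhood of $(\bar u,\bar q)$ meets only the pieces that contain
this point, and Hoffman's bound with $B(u,q)=q$ applies to each of them. This
proves the first claim.

Put $e_k=\|u^{k+1}-u^k\|$ and $t_k=\sum_{j\ge k}e_j^2<\infty$. By
subregularity of $I-T$ at $(u^\infty,0)$, for each large $k$ there is a fixed
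point $u^\star$ with $\|u^k-u^\star\|\le\eta e_k$. Thus
$V(u^k-u^\star)\le\beta e_k^2$, with $\beta>0$ independent of $k$. Summing
\eqref{eq:fejer} for this $u^\star$ from index $k$ onward gives
\[
\varepsilon t_{k+1}\le V(u^k-u^\star)\le\beta(t_k-t_{k+1}).
\]
So $t_{k+1}\le\lambda^2t_k$ with $\lambda=\sqrt{\beta/(\beta+\varepsilon)}$.
Therefore $e_k\le\sqrt{t_k}=O(\lambda^k)$ and
$\|u^k-u^\infty\|\le\sum_{j\ge k}e_j=O(\lambda^k)$.
\end{proof}

\subsection{Special Case}\label{sec:special}

Let $g_i=0$ and $C_i=0$ for all $i$. As observed in \cite{LSP}, the iterates
$x^k$ and $\rho^k$ then do not depend on $\theta$. Taking $\theta=3/2$ in
Theorem~\ref{thm:main} gives convergence whenever
$\bar\sigma\bar\tau\|\mathcal L\|_2<4/3$. Two examples of this kind explain the
hypotheses.

First, the condition $\sum_i\rho_i^0=0$ is needed. If
$f_i(z)=\frac12z^\top z$, then $S^\star=\{0\}$ and
$(1+\sigma_i)x_i^{k+1}=x_i^k-\sigma_i\rho_i^k$. So $x^k\to0$ forces
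$\rho^k\to0$, while $\sum_i\rho_i^k$ does not depend on $k$.

Second, equality in \eqref{eq:step} cannot be allowed for every $\theta$. We
adapt an example of \cite[Section~3.2]{HMXY}. Take two adjacent agents with
$n=1$, $f_i=0$, $\sigma_i=1$, $\tau_i=\kappa_{12}=2/3$ and $\theta=3/2$, so
that $c\,\bar\sigma\bar\tau\|L\|_2=1$. Starting from $x^0=(1,-1)$ and
$\rho^0=(2,-2)$, both vectors change sign at every iteration.

\section{Conclusions}

The convergence theorem of \cite{LSP} follows from firm nonexpansiveness of the
two proximal steps, together with the splitting \eqref{eq:split}. The factor
$\theta^2-3\theta+3$ is the coefficient of $\|Kd\|^2$ in the expansion of
$\|a\|^2+\|b\|^2$, and the stepsize condition is used only for the lower bound
\eqref{eq:lower}. For PLQ costs, summing the tail of the same descent
inequality yields the linear rate over the whole range of admissible stepsizes.

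\end{document}
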